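\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand\epsilon{\varepsilon}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\F{\mathbb{F}}
\newcommand\1{\mathbf{1}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\cl{\mathrm{cl}}

\title{The cost of lifting learning guarantees\\ from independent to $\beta$-mixing samples}
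\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrera and Gobet lifted uniform deviation inequalities from independent to nonstationary dependent samples, using only a bound $\beta(l)$ on the dependence between the past and one observation $l$ steps later. We determine the worst-case cost of lifting an arbitrary learning algorithm in this setting. Losses are bounded, guarantees are distribution-free (agnostic or realizable), and risk is measured under the average marginal. Replacing $k$ i.i.d.\ observations by $n$ dependent ones then increases the minimax excess risk by at most a constant times
\[
\frac kn\sum_{0\le l<n/k}\min\{1,k\beta(l)\}.
\]
For every nonincreasing $\beta$ and every $n\ge Ck$, some learning problem attains this bound, up to a constant factor and an additive $1/k$.

If $\beta(l)\to0$ and either the mixing holds in the classical sense or the marginals are identical, then a sample size linear in $k$ suffices at any fixed tolerance. The difference appears already in noiseless regression. For $\beta(l)=l^{-\gamma}$, $\gamma>1$, and $0<a<1/4$, we construct a class whose minimax squared error is $O(n^{-a})$ under either additional assumption, and is $n^{-a\gamma/(\gamma+1)}$, up to a logarithmic factor, without them.
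\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction and background}

This paper takes up the program of Barrera and Gobet \cite{BG21}, who derive generalization bounds for dependent, nonstationary samples from the independent case alone. Their method transports uniform deviation inequalities. We ask what it costs to transport the guarantee of an arbitrary algorithm.

\subsection{The problem}

Let $Z_{1:n}=(Z_1,\dots,Z_n)$ be a random sequence in a Polish space $S$, with marginal laws $P_i$ and average marginal $\bar P=\frac1n\sum_iP_i$. A learner sees $Z_{1:n}$ and chooses an action $a\in\cA$. Given a loss $\ell:\cA\times S\to[0,1]$ and a family of hypotheses $\cH\subset\cA$, put
\[
L_P(a)=\int\ell(a,z)\,P(dz),\qquad \cE_P(a)=L_P(a)-\inf_{h\in\cH}L_P(h).
\]
As in \cite{BG21}, performance is measured under $\bar P$.

Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$ and $\beta(V,W)=\|\P_{(V,W)}-\P_V\otimes\P_W\|$. For $l\ge1$, the \emph{past-to-present} coefficient used in \cite{BG21} and the \emph{classical} coefficient are, respectively,
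\[
\beta_Z(l)=\max_{i\le n}\beta(Z_{1:i-l},Z_i),\qquad
\beta^{\cl}_Z(l)=\max_{i\le n}\beta(Z_{1:i-l},Z_{i:n}).
\]
One has $\beta_Z\le\beta_Z^{\cl}$, with equality for Markov chains.

Suppose that some algorithm has a distribution-free bound on its expected excess risk when it receives $k$ i.i.d.\ observations. Nothing else is known about the algorithm or about $\cH$. How many dependent observations are needed to match this bound up to a tolerance $\delta$?

\subsection{Motivation}

Many problems are learnable although uniform deviation inequalities fail for them. Examples occur in stochastic convex optimization \cite{SSSS10}, multiclass classification \cite{DS14}, learning of partial concepts \cite{AHHM21} and noiseless regression \cite{AHKKV23}. For these problems, a lifting principle has to act on the algorithm itself.

There is an obvious candidate: retain a sparse subsample and couple all of it to an independent one. The coupling errors then add up over the retained points, as in the term $n\beta(m)$ of \cite{BG21}. With $k$ retained points, the spacing $m$ must satisfy $\beta(m)\lesssim1/k$. One would expect a better argument to need only $\beta(m)\lesssim\delta$, since this already makes the proportion of wrongly coupled points small. We show that the expectation is right for classical mixing, and also for identical marginals, but wrong at the level of generality of \cite{BG21}.

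\subsection{Contributions of this paper}

Let $\beta$ be a nonincreasing bound on the coefficients, with $\beta(0)=1$, and set
\begin{equation}\label{eq:Lambda}
\beta_k=\min\{1,k\beta\},\qquad
\Lambda=\frac kn\sum_{0\le l<n/k}\beta_k(l),\qquad
\Lambda^{\cl}=\frac kn\sum_{0\le l<n/k}\beta(l).
\end{equation}

\begin{enumerate}
\item \emph{The cost of lifting, for every mixing rate.} Under $\beta_Z\le\beta$, every distribution-free guarantee lifts with additional risk at most $40\Lambda$ (Theorem \ref{thm:upper}). The procedure calls the given algorithm once. Conversely, for $n\ge Ck$, there is a problem on which every procedure loses at least $c\Lambda-1/k$ (Theorem \ref{thm:lower}). The loss function of this problem is built for the purpose.

\item \emph{The roles of the coefficient and of stationarity.} Under $\beta_Z^{\cl}\le\beta$ the cost is at most $6\Lambda^{\cl}$ (Theorem \ref{thm:classical}). For $1/k\le\delta\le c_\gamma$, the worst-case sample sizes have the following orders, with constants depending only on $\gamma$ (Corollary \ref{cor:table}).
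\begin{equation}\label{eq:table}
\renewcommand\arraystretch{1.25}
\begin{array}{l|c|c}
\beta(l)&\text{classical}&\text{past-to-present}\\\hline
\exp(-l^\gamma),\ \gamma>0&k/\delta&k(\log k)^{1/\gamma}/\delta\\
l^{-\gamma},\ \gamma>1&k/\delta&k^{1+1/\gamma}/\delta\\
l^{-\gamma},\ 0<\gamma<1&k/\delta^{1/\gamma}&k^{1+1/\gamma}/\delta^{1/\gamma}
\end{array}
\end{equation}
With identical marginals and fixed $\delta$, a sample size linear in $k$ suffices for the past-to-present coefficient too (Proposition \ref{prop:equal}).

\item \emph{A separation of rates in regression.} For $\gamma>1$, the sample size $k^{1+1/\gamma}$ is necessary, up to a logarithm, for suitable classes in noiseless regression (Theorem \ref{thm:reg}). This yields one class whose minimax squared error improves by a power of $n$ when either classical mixing or identical marginals is assumed (Corollary \ref{cor:rates}).
\end{enumerate}

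\subsection{Background literature}

The closest work is \cite{BG21}, continued in \cite{Bar22}, from which we take the name ``past-to-present''. The same coefficient appears in \cite{ZTPM24}. Comparisons of empirical processes with the independent case go back to \cite{ND93,Yu94}. Sharper bounds for stationary samples are given in \cite{DM24,ZTPM24}, and bounds for nonstationary samples in \cite{KM17,HY19,BN26}. These results all require some uniform control of the class of hypotheses. Hanneke and Yang \cite{HY19} point to the need for constructions of hard nonstationary mixing processes, although their criterion, cumulative risk under drift, is different from ours.

Bounds that avoid uniform deviations are known for stable algorithms \cite{MR10} and for online algorithms \cite{AD13}. We assume neither property. The decoupling of one observation from both its past and its future, which we use for the classical coefficient, is in the spirit of \cite{MR10} and of the leave-a-window-out method of \cite{JBPX26}.

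Running an i.i.d.\ algorithm on a resample is a known device. In the reduction of transductive learning to agnostic PAC learning it loses a factor $1/\delta$ \cite{ADDST24,DKY24}, and this is the origin of the term $l=0$ in \eqref{eq:Lambda}. Proposition \ref{prop:equal} combines the usual sample compression argument with the enumeration and validation of candidates, as in \cite{HKLM22}.

Finally, observations chosen after seeing the rest of the sample are known to be harmful in adversarial models. They can destroy the learnability of a class of distributions \cite{LBK25}. Even when correctly labelled, they defeat several specific optimal classifiers \cite{LPS26}. Our lower bounds concern all algorithms and face other constraints: the disturbed observations must obey a mixing bound, and they are themselves part of the target law $\bar P$. We meet the mixing bound by secret sharing \cite{Sha79}, so that two nearby observations together describe the remote past while each one alone is independent of it. We also use the device of response values that identify the regression function \cite{BLW96}.

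\paragraph{Organization of the paper.} Section \ref{sec:bridge} contains the definitions and the lifting procedures. Section \ref{sec:optimal} proves the matching lower bounds. Section \ref{sec:reg} treats regression.

\section{Bridge between dependent samples and i.i.d.\ algorithms}\label{sec:bridge}

\subsection{Notation and conventions}

\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$. Empty tuples are constant random variables.
\item A \emph{profile} is a nonincreasing map $\beta:\{0,1,\dots\}\to[0,1]$ with $\beta(0)=1$. Formulas such as $\beta(l)=l^{-\gamma}$ refer to $l\ge1$. We put $\beta(\infty)=0$.
\item Algorithms may be randomized, and may depend on the problem and on the profile. Auxiliary random variables are independent unless stated otherwise. Losses and algorithms are assumed jointly measurable.
\end{itemize}

\begin{dfn}[Learning problems]
A problem is a tuple $\Pi=(S,\cA,\cH,\ell,\cS)$, where $\cS$ is a family of Borel subsets of $S$. A law is \emph{admissible} if it is carried by a member of $\cS$.
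\end{dfn}

The choice $\cS=\{S\}$ is agnostic learning. Taking the graphs of the hypotheses gives realizable learning. This is what ``distribution-free'' means here; guarantees that need a particular noise model or design density are not covered.

\begin{dfn}[Cost of lifting]
Let $R_k(\Pi)$ be the infimum over algorithms $A$ of $\sup_P\E\,\cE_P(A(W_{1:k}))$, where $P$ is admissible and $W_{1:k}$ is i.i.d.\ with law $P$. Let $\cR_n(\Pi,\beta)$ be the infimum over $A$ of $\sup_Z\E\,\cE_{\bar P}(A(Z_{1:n}))$, where $\bar P$ is admissible and $\beta_Z\le\beta$. Define $\cR_n^{\cl}$ by adding the restriction $\beta_Z^{\cl}\le\beta$, and $\cR_n^{=}$ by adding instead the restriction $P_1=\dots=P_n$. The \emph{costs of lifting} are
\[
\cC_n(k,\beta)=\sup_\Pi\{\cR_n(\Pi,\beta)-R_k(\Pi)\},\qquad
\cC^{\cl}_n(k,\beta)=\sup_\Pi\{\cR^{\cl}_n(\Pi,\beta)-R_k(\Pi)\}.
\]
\end{dfn}

Both costs lie in $[0,2]$. In the proofs of this section we fix $h\in\cH$ and an algorithm $A$ whose expected excess risk from $k$ i.i.d.\ observations is at most $r$ for all admissible laws. The conclusions follow by optimizing over $h$ and letting $r\downarrow R_k(\Pi)$. Note that if $\bar P$ is admissible, then almost surely so is every law supported on the sample points.

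\subsection{The $\beta$-mixing coefficients}

\begin{lemma}[Decoupling]\label{lem:dec}~
\begin{enumerate}[(i)]
\item For $i_1<\dots<i_q$, the law of $(Z_{i_1},\dots,Z_{i_q})$ is within $\sum_{j=2}^q\beta_Z(i_j-i_{j-1})$ of the product of its marginals.
\item For $l\ge1$, $\beta\big((Z_{1:i-l},Z_{i+l:n}),Z_i\big)\le3\beta^{\cl}_Z(l)$.
\item If $W'$ is independent of $V$, then $\beta(V,W)\le2\P(W\ne W')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), detach the last coordinate and iterate. For (ii), put $U=Z_{1:i-l}$, $V=Z_i$ and $W=Z_{i+l:n}$. Up to the order of coordinates, consecutive laws in the list
\[
\P_{(U,V,W)},\quad \P_{(U,V)}\otimes\P_W,\quad \P_U\otimes\P_V\otimes\P_W,\quad \P_{(U,W)}\otimes\P_V
\]
are within $\beta_Z^{\cl}(l)$ of each other. For (iii), replace $W$ by $W'$ in the joint law and in the product law.
\end{proof}

We will also use an elementary rearrangement. Suppose that $D$ takes values in $\{l_0,l_0+1,\dots,\infty\}$, that $\P(D=l)\le p$ for finite $l$, and that $\varphi\ge0$ is nonincreasing with $\varphi(\infty)=0$. Moving mass to the smallest values gives
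\begin{equation}\label{eq:rearr}
\E\varphi(D)\le p\sum_{l=l_0}^{l_0+q-1}\varphi(l)\qquad\text{for every integer }q\ge1/p.
\end{equation}

\subsection{Abstract lifting of learning algorithms}

Without stationarity, an arithmetic progression of times may not represent $\bar P$. We use instead a random set of times that is well separated, has uniform marginals, and is only locally dependent.

\begin{thm}[Lifting under the past-to-present coefficient]\label{thm:upper}
For all $n$, $k$ and every profile $\beta$, $\cC_n(k,\beta)\le40\Lambda$.
\end{thm}

\begin{proof}
Let $m\ge1$ be the least integer with $k\beta(m)\le1$, or $m=\infty$ if there is none. Then $\beta_k(l)=1$ for $l<m$. If $n<4mk$, then $\Lambda\ge1/4$ and the claim is trivial. Otherwise $N=\lfloor n/(4m)\rfloor$ satisfies
\begin{equation}\label{eq:N}
N\ge k,\qquad Nm\ge n/8,\qquad km/n\le\Lambda.
\end{equation}

Take fair bits $e_1,\dots,e_{N+1}$ and uniform elements $U_1,\dots,U_N$ of $[m]$, and put
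\[
\sigma(b)=4m(b-1)+m(2e_b+e_{b+1})+U_b,\qquad b\in[N].
\]
Thus $\sigma(b)$ is uniform on the $b$-th block of $4m$ consecutive times, and
\[
\sigma(b+1)-\sigma(b)=4m+m(e_{b+1}+e_{b+2}-2e_b)+U_{b+1}-U_b>m.
\]
Draw $b_0,b_1,\dots,b_k$ uniformly from $[N]$, with replacement. The learner returns
\[
\hat a=A(Z_{\sigma(b_1)},\dots,Z_{\sigma(b_k)}).
\]
Let $\hat a^*$ be the result of the same procedure on an independent sequence $Z^*_{1:n}$ with marginals $P_i$.

\emph{Comparison with $\hat a^*$.} For $j\in[k]$ let $D_j=\min\{b_j-b_{j'}:j'\in[k],\ b_{j'}<b_j\}$, with $\min\emptyset=\infty$. Then $\P(D_j=t)\le k/N$ for finite $t$. Put $q=\lceil N/k\rceil$, so that $qm\le n/(2k)$. We apply Lemma \ref{lem:dec}(i) conditionally on the selected times, and then \eqref{eq:rearr}:
\[
\E L_{\bar P}(\hat a)-\E L_{\bar P}(\hat a^*)
\le\sum_{j=1}^k\E\beta(mD_j)
\le\frac kN\sum_{t=1}^q\beta_k(tm)
\le\frac{k}{Nm}\sum_{l<qm}\beta_k(l)\le8\Lambda.
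\]

\emph{The risk of $\hat a^*$.} Let $P'$ be the average of the first $4mN$ marginals. Given $\sigma$ and $Z^*$, the variables $Z^*_{\sigma(b_j)}$, $0\le j\le k$, are i.i.d.\ with an admissible law. Hence
\[
\E\ell(\hat a^*,Z^*_{\sigma(b_0)})\le L_{P'}(h)+r.
\]
Condition now on $b_0,\dots,b_k$ only. With probability at least $1-3k/N$ we have $|b_0-b_j|\ge2$ for all $j\ge1$. In that case $Z^*_{\sigma(b_0)}$ is independent of $\hat a^*$, and its law is the average marginal of block $b_0$. Averaging over $b_0$ gives
\[
\E L_{P'}(\hat a^*)\le L_{P'}(h)+r+3k/N.
\]
Finally, $\|P'-\bar P\|\le4m/n$. The total additional risk is at most $8\Lambda+3k/N+8m/n$, which is at most $40\Lambda$ by \eqref{eq:N}.
\end{proof}

\subsection{Two cases with linear sample size}

For the classical coefficient, the training points need not be decoupled from each other. It is enough to decouple one test point from all of them.

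\begin{thm}[Lifting under the classical coefficient]\label{thm:classical}
For all $n$, $k$ and every profile $\beta$, $\cC^{\cl}_n(k,\beta)\le6\Lambda^{\cl}$.
\end{thm}

\begin{proof}
Draw $I_0,\dots,I_k$ uniformly from $[n]$ and return $\hat a=A(Z_{I_1},\dots,Z_{I_k})$. The guarantee of $A$ for the empirical law of $Z_{1:n}$ gives
\begin{equation}\label{eq:boot}
\E\ell(\hat a,Z_{I_0})\le L_{\bar P}(h)+r.
\end{equation}
Let $D=\min_{j\ge1}|I_j-I_0|$. Lemma \ref{lem:dec}(ii), applied conditionally on the indices, yields
$\E L_{\bar P}(\hat a)\le\E\ell(\hat a,Z_{I_0})+3\E\beta(D)$; the case $D=0$ is covered by $\beta(0)=1$. Since $\P(D=l)\le2k/n$, \eqref{eq:rearr} gives $\E\beta(D)\le2\Lambda^{\cl}$.
\end{proof}

When the marginals are identical, later observations can validate what was learned from earlier ones.

\begin{prop}[Identical marginals]\label{prop:equal}
If $k\le N$ and $2Nm\le n$, then
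\[
\cR^=_n(\Pi,\beta)\le R_k(\Pi)+4\beta(m)+4\sqrt{\frac kN\log\frac{2eN}k}.
\]
\end{prop}

\begin{proof}
Let $P$ be the common marginal and $V_j=Z_{jm}$ for $j\le2N$. Berbee's lemma \cite[Chapter 5]{Rio17} provides $V_j^*$ with law $P$, independent of $V_{1:j-1}$, and with $\P(V_j^*\ne V_j)\le\beta(m)$. It is a function of $V_{1:j}$ and of a fresh uniform variable. Therefore $V^*_j$ is independent of $(V_{1:j-1},V^*_{1:j-1})$.

For each multiset $J$ of $k$ elements of $[N]$, let $a_J$ be the output of $A$ on $(V_j)_{j\in J}$, taken in random order. Define $a_J^*$ from $V^*$ with the same auxiliary randomness. There are at most $(2eN/k)^k-1$ multisets. The learner returns the $a_J$ with the least average loss on $V_{N+1:2N}$.

Put $s=\sqrt{k\log(2eN/k)/(2N)}$, and let $L^*$ denote average loss on $V^*_{1:N}$. Each $a_J^*$ is independent of the $V_j^*$ with $j\notin J$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
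\begin{equation}\label{eq:compress}
\E\max_J\big(L_P(a_J^*)-L^*(a_J^*)\big)^+\le k/N+s.
\end{equation}
Let $K=\{j\le N:V_j=V_j^*\}$ and $\rho=1-|K|/N$. If $K\neq\emptyset$, form $J$ by $k$ uniform draws from $K$. Then $a_J=a_J^*$, and the guarantee of $A$ for the empirical law on $K$ gives
$\E[L^*(a_J^*)\mid V,V^*]\le L^*(h)+r+2\rho$. If $K=\emptyset$, this right-hand side is at least $1$ and bounds the risk of any action. With \eqref{eq:compress}, we obtain
\[
\E\min_JL_P(a_J)\le L_P(h)+r+2\beta(m)+k/N+s.
\]
The sequence $V^*_{N+1:2N}$ is i.i.d.\ and independent of all the $a_J$. By the same maximal inequality, selection adds at most $2s+2\beta(m)$. We conclude using $k/N\le\sqrt2\,s$.
\end{proof}

\section{Optimality of the lifting}\label{sec:optimal}

\begin{thm}[Lower bound for every profile]\label{thm:lower}
For every profile $\beta$ and every $n\ge2^{18}k$,
\[
\cC_n(k,\beta)\ge2^{-38}\Lambda-1/k.
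\]
\end{thm}

We may assume $k\ge3$, since $\Lambda\le2$. We construct a finite agnostic problem with $R_k\le0$ and with $\cR_n$ at least the stated bound. In this problem, the learner is rewarded for disclosing secrets, each of which can be decoded from two nearby observations. With i.i.d.\ data, false secrets are exposed by other observations. With dependent data, a few secrets are altered exactly where the sample has not checked them.

\subsection{The learning problem}

\emph{Scales.} Let $n'$ be the power of two in $(n/4,n/2]$. Put $\lambda_j=k2^j/n'$, and let $J\ge0$ be the largest integer with $\lambda_J\le2^{-16}$. For each $0\le j\le J$, partition the last $n'$ times into $k/\lambda_j$ consecutive \emph{blocks} of length $2^j$. Define
\[
q_j=\beta_k(2^j-1)\quad(0\le j\le J),\qquad q_{J+1}=0,\qquad w_j=q_j-q_{j+1},\qquad \eta=\sum_{j=0}^Jw_j\lambda_j.
\]
For a block $B$ of length $2^j$, write $w_B=w_j$ and $\lambda_B=\lambda_j$. The weights are nonnegative, and
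\begin{equation}\label{eq:weights}
\sum_jw_j=1,\qquad \sum_{j:\,2^j>l}w_j\le k\beta(l).
\end{equation}
We have $2^{-20}\lceil n/k\rceil\le2^J\le n/k$. Summation by parts and the monotonicity of $\beta_k$ give
\begin{equation}\label{eq:eta}
2^{-16}\ge\eta\ge\frac k{2n'}\sum_{j=0}^J2^jq_j\ge\frac kn\sum_{l<2^J}\beta_k(l)\ge2^{-20}\Lambda.
\end{equation}

\emph{Observations.} Fix an integer $M\ge2^{16}k/\eta$ and a finite field $\F$ with more than $nM$ elements. Let $V=\F^{2n}$. Give each of the last $n'$ times $i$ a set $U_i\subset\F\setminus\{0\}$ of $M$ \emph{abscissas}, these sets being disjoint. Put $U_B=\bigcup_{i\in B}U_i$. The space $S$ consists of
\begin{itemize}
\item \emph{probes} $(s,(t_B)_B)$, with $s\in[2n]$ and $t_B\in\F$ for every block $B$;
\item \emph{carriers} $(u,(v_B)_{B\ni i})$, with $u\in U_i$ for some $i$ and $v_B\in V$. Such a carrier \emph{belongs} to the blocks containing $i$.
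\end{itemize}

\emph{Hypotheses.} A hypothesis is a family $\omega=(c_B,\theta_B)_B$ of pairs in $V^2$. A probe is \emph{regular} for $\omega$ if $t_B=c_B(s)$ for all $B$. A carrier is regular if $v_B=c_B+u\theta_B$ for all its blocks. The gain of $\omega$ at $z$ is
\[
g(\omega,z)=
\begin{cases}
2^{-11}\eta\,\big(\1_{\{z\text{ is a carrier}\}}-\frac18\big)&\text{if $z$ is regular for $\omega$,}\\
-3&\text{otherwise.}
\end{cases}
\]

\emph{Other actions.} A \emph{report} $a=(G,\cT,(\hat c_B)_{B\in\cT})$ consists of a set $G$ of at most $k$ abscissas, a set $\cT$ containing at most $k$ blocks of each length, and guesses $\hat c_B\in V$. Put $w(\cT)=\frac1k\sum_{B\in\cT}w_B\in[0,1]$. A probe \emph{rejects} the guesses if $t_B\ne\hat c_B(s)$ for some $B\in\cT$. Define
\[
g(a,z)=\frac{w(\cT)}{16}+
\begin{cases}
-\1_{\{z\text{ rejects}\}}&\text{for a probe,}\\[1mm]
\1_{\{u\in G\}}+\sum_{B\ni i}w_B\lambda_B\1_{\{G\cap U_B\ne\emptyset\}}&\text{for a carrier with }u\in U_i.
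\end{cases}
\]
The actions are the hypotheses and the reports. All gains lie in $[-3,2]$. We set $\ell=(2-g)/5$ and $\cS=\{S\}$, and call this problem $\Pi$.

\subsection{Independent samples}

\begin{lemma}\label{lem:iid}
$R_k(\Pi)\le0$.
\end{lemma}

\begin{proof}
The algorithm reads the observations in order and maintains a pool of carriers. At each stage, $\cT$ consists of the blocks to which two carriers of the pool with distinct abscissas belong. For each $B\in\cT$ it chooses such a pair by a fixed rule, and $\hat c_B$ is the value at $0$ of the affine map through the two points $(u,v_B)$. A new carrier joins the pool. When a new probe rejects, the pair used for one rejected guess is deleted.

Let $t=\lceil k/2\rceil$ and let $\tau$ be uniform on $\{t,\dots,k\}$. The algorithm reports the guesses held after $\tau$ observations. It takes for $G$ all abscissas seen among the $k$ observations.

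Fix any law $P$ and any $\omega$. Let $\rho$ be the mass of the irregular points and $q$ the mass of the regular carriers. Two regular carriers produce a correct guess. Each rejection can therefore be charged to an irregular observation, either the probe or a deleted carrier, and no observation is charged twice. Running the procedure on one additional observation shows that the probability that a fresh point rejects the report is at most
\[
\frac{(k+1)\rho}{k-t+1}\le2\rho.
\]

Let $\cT_0$ be the set of blocks receiving two distinct regular carriers among the first $t$ observations. Every block in $\cT_0\setminus\cT$ has lost a carrier. The expected number of deleted carriers is at most $2k\rho$, and the blocks of one carrier have $\sum w_B=1$. Thus $\E w(\cT)\ge\E w(\cT_0)-2\rho$.

Write $p_u$ for the mass of the regular carrier with abscissa $u$, and $p_B=\sum_{u\in U_B}p_u$. Using \eqref{eq:weights} to distribute the term $\1_{\{u\in G\}}$ among the blocks, we find that the expected gain is at least $\sum_Bw_B\Gamma_B-\frac{17}8\rho$, where
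\[
\Gamma_B=\lambda_Bp_B\,\P(G\cap U_B\ne\emptyset)+\sum_{u\in U_B}p_u\P(u\in G)+\frac{\P(B\in\cT_0)}{16k}.
\]
If $kp_B\ge1$, the first term is at least $\lambda_Bp_B/2$. If $kp_B<1$ and some $u\in U_B$ has $p_u\ge p_B/2$, the second term is at least $kp_B^2/8$. In the remaining case,
\[
\P(B\in\cT_0)\ge\binom t2\Big(p_B^2-\sum_{u\in U_B}p_u^2\Big)(1-p_B)^{t-2}\ge\frac{k^2}{16}\cdot\frac{p_B^2}2\cdot\frac12.
\]
In all cases,
\[
\Gamma_B\ge2^{-10}\min\{\lambda_Bp_B,kp_B^2\}\ge2^{-11}\lambda_B\Big(p_B-\frac{\lambda_B}{8k}\Big),
\]
where the last step uses $k(p_B-\lambda_B/(4k))^2\ge0$. There are $k/\lambda_j$ blocks of length $2^j$, and their masses $p_B$ sum to $q$. The expected gain is therefore at least
\[
2^{-11}\eta\Big(q-\frac18\Big)-\frac{17}8\rho\ \ge\ 2^{-11}\eta\Big(q-\frac{1-\rho}8\Big)-3\rho=\int g(\omega,z)\,P(dz).\qedhere
\]
\end{proof}

\subsection{Dependent samples}

Fix $\omega$. The first $n-n'$ observations are regular probes with independent uniform coordinates $s_i\in[2n]$. Let $\Delta\in V$ be the indicator vector of the coordinates that were not drawn. There are at least $n$ of these.

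For each block, draw a Bernoulli variable $T_B$ with mean $w_B/(2k)$ and a uniform $\theta'_B\in V$. Put
\[
(\tilde c_B,\tilde\theta_B)=
\begin{cases}
(c_B,\theta_B)&\text{if }T_B=0,\\
(c_B+\Delta,\theta_B')&\text{if }T_B=1.
\end{cases}
\]
At each of the last $n'$ times, draw $u_i$ uniformly from $U_i$ and set
$Z_i=(u_i,(\tilde c_B+u_i\tilde\theta_B)_{B\ni i})$.

\begin{lemma}\label{lem:mix}
For every $\omega$, this sample satisfies $\beta_Z\le\beta$.
\end{lemma}

\begin{proof}
A probe is independent of its past. Fix a carrier time $i$ and a lag $l\ge1$. Obtain $Z_i'$ from $Z_i$ by replacing $T_B$ by $0$ for all blocks of length greater than $l$. By \eqref{eq:weights}, $\P(Z_i'\ne Z_i)\le\beta(l)/2$.

A block $B\ni i$ of length at most $l$ contains no time up to $i-l$. The variables $(T_B,\theta'_B)$ of these blocks, together with $u_i$, are thus independent of $(Z_{1:i-l},\Delta)$. Since $u_i\ne0$, the vector $c_B+\Delta+u_i\theta_B'$ is uniform whatever the value of $\Delta$. Hence $Z_i'$ is independent of $Z_{1:i-l}$, and Lemma \ref{lem:dec}(iii) applies.
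\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Under $\bar P$, the carriers have mass more than $1/4$ and the irregular points have mass at most $1/(4k)$. Hence
\begin{equation}\label{eq:bench}
\int g(\omega,z)\,\bar P(dz)\ge2^{-14}\eta-1/k.
\end{equation}

Consider any learner. We may assume that it returns a report. Indeed, a hypothesis has pointwise smaller gain than a report that submits its vectors $c_B$ for $k$ blocks of each length: that report gains at least $1/16$ on the regular points of the hypothesis, and at least $-1$ elsewhere.

Choose $\omega$ uniformly at random. Given all $s_i$, $u_i$ and $T_B$, the pairs $(\tilde c_B,\tilde\theta_B)$ are independent and uniform. So $(T_B)_B$ is independent of
\[
\cG=\sigma\big((s_i),(u_i),(\tilde c_B,\tilde\theta_B)_B,\ \text{the learner's randomness}\big).
\]
The sample is $\cG$-measurable, because $\tilde c_B(s_i)=c_B(s_i)$. The report is then $\cG$-measurable as well.

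For a coordinate $s$ that was not drawn, $c_B(s)=\tilde c_B(s)-T_B$. The regular probe at $s$ accepts for at most one value of $(T_B)_{B\in\cT}$. Given $\cG$, it therefore rejects with probability at least
\[
1-\prod_{B\in\cT}\Big(1-\frac{w_B}{2k}\Big)\ge1-e^{-w(\cT)/2}\ge\frac{w(\cT)}4.
\]
These probes have $\bar P$-mass at least $1/4$, so the expected penalty cancels the reward $w(\cT)/16$.

Under $\bar P$, the abscissa of a carrier is uniform. The set $G$ meets $U_B$ for at most a fraction $\lambda_j$ of the blocks of length $2^j$. The remaining gain is thus at most
\[
k/M+\sum_jw_j\lambda_j^2\le2^{-15}\eta.
\]
By \eqref{eq:bench}, the expected excess risk is at least $(2^{-15}\eta-1/k)/5$ for some $\omega$. Lemmas \ref{lem:iid} and \ref{lem:mix} and \eqref{eq:eta} complete the proof.
\end{proof}

\subsection{Examples}

We first give the simpler lower bounds for the classical coefficient.

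\begin{prop}\label{prop:cllower}
For $n\ge2^{18}k$,
\[
\cC_n^{\cl}(k,\beta)\ge2^{-38}\max\big\{k/n,\ \beta(\lceil32n/k\rceil)\big\}-1/k.
\]
\end{prop}

\begin{proof}
The first bound is Theorem \ref{thm:lower} for the profile that vanishes at all $l\ge1$, whose samples are independent.

For the second, put $m=\lceil32n/k\rceil$ and $p=\beta(m)/2$. We may assume $k\ge32$ and $p>0$. Let $D=\lceil kp/4\rceil$. Consider realizable classification on $\{0,\dots,D\}$, with the zero-one loss and all binary functions that vanish at $0$. Memorizing the sample gives $R_k\le D/k\le p/4+1/k$.

Cut time into at most $k/16$ blocks of length at most $m$. Independently in each block, repeat a single design point, which is uniform on $[D]$ with probability $p$ and is $0$ otherwise. Past and future share at most one block, and none at lags $l\ge m$. Lemma \ref{lem:dec}(iii) gives $\beta_Z^{\cl}(l)\le2p\1_{\{l<m\}}\le\beta(l)$. Each point of $[D]$ is unseen with probability at least $3/4$. For uniformly random labels, every learner has expected risk at least $3p/8$. The cost is at least $p/8-1/k$.
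\end{proof}

\begin{cor}[Subexponential and polynomial profiles]\label{cor:table}
For each profile in \eqref{eq:table} there is $c_\gamma>0$ with the following property. If $1/k\le\delta\le c_\gamma$, then the least $n_0$ such that the cost of lifting is at most $\delta$ for all $n\ge n_0$ has the order shown in \eqref{eq:table}.
\end{cor}

\begin{proof}
For $n\ge k\ge2$, in the three respective cases, $\Lambda$ has order
\[
\min\{1,k(\log k)^{1/\gamma}/n\},\qquad
\min\{1,k^{1+1/\gamma}/n\},\qquad
\min\{1,k^{1+1/\gamma}/n\}^\gamma.
\]
Both $\Lambda^{\cl}$ and the maximum in Proposition \ref{prop:cllower} have order $k/n$, $k/n$ and $(k/n)^\gamma$. Apply that proposition and Theorems \ref{thm:upper}, \ref{thm:classical} and \ref{thm:lower}. Taking $c_\gamma$ small ensures that $n\ge2^{18}k$ where the lower bounds are used.
\end{proof}

\begin{remark}[A remaining gap]
For the classical coefficient, our bounds do not match for every profile. At $\beta(l)=1/l$, for instance, they differ by a logarithmic factor.
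\end{remark}

\section{Some applications to nonparametric regression}\label{sec:reg}

\subsection{Noiseless setting}

Let $\cF$ be a class of functions with values in $[-1,1]$, and let $Z_i=(X_i,\Phi(X_i))$ for an unknown $\Phi\in\cF$. Write $\bar\mu$ for the average law of the $X_i$. The actions are all measurable functions with values in $[-1,1]$, and $\cS$ consists of the graphs of the members of $\cF$. The loss is $\varphi(|f(x)-y|)$, with $\varphi:[0,2]\to[0,1]$ nondecreasing and $\varphi(0)=0$. This includes the normalized squared loss and the zero-one loss.

Under classical mixing, taking a median removes the term $k/n$ from Theorem \ref{thm:classical}, at the price of a constant factor.

\begin{prop}[Noiseless regression, classical version]\label{prop:median}
In this setting, if $8km\le n$, then $\cR_n^{\cl}(\Pi,\beta)\le4R_k(\Pi)+12\beta(m)$.
\end{prop}

\begin{proof}
Take $\hat a$ from the proof of Theorem \ref{thm:classical}, and let $\hat\Phi(x)$ be the lower median of $\hat a(x)$ given $Z_{1:n}$. For each $i$, the event $E_i=\{\min_{j\ge1}|I_j-i|\ge m\}$ has probability at least $3/4$. For each $z=(x,y)$, the inequality $|\hat a(x)-y|\ge|\hat\Phi(x)-y|$ has conditional probability at least $1/2$. Therefore
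\[
\ell(\hat\Phi,z)\le4\,\E[\ell(\hat a,z)\1_{E_i}\mid Z_{1:n}].
\]
Integrating against $P_i$ and using Lemma \ref{lem:dec}(ii) gives $\E L_{P_i}(\hat\Phi)\le4\E\ell(\hat a,Z_i)+12\beta(m)$. Average over $i$ and apply \eqref{eq:boot} with $h=\Phi$.
\end{proof}

\subsection{A lower bound for dependent samples}

No such estimate holds for the past-to-present coefficient.

\begin{thm}[Noiseless regression, past-to-present version]\label{thm:reg}
Let $1000\le d\le n$ be integers with $n\log(2n)\le d^2$. There is a finite class $\cF_{d,n}$ of functions from a finite set to $[-1,1]$ with the following properties.
\begin{enumerate}[(i)]
\item For every $k$, some estimator based on $k$ i.i.d.\ noiseless observations satisfies $\E\,\mu(\hat\Phi\ne\Phi)\le32d/k$ for every design law $\mu$ and every $\Phi\in\cF_{d,n}$.
\item Let $\beta$ be a profile with $d\,\beta(\lceil n/d\rceil)\ge\log(2n)$. For every estimator there are $\Phi\in\cF_{d,n}$ and a noiseless sample $Z_{1:n}$ with $\beta_Z\le\beta$ such that
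\[
\E\,\bar\mu(|\hat\Phi-\Phi|\ge1)\ge1/5.
\]
\end{enumerate}
\end{thm}

For large $d$, part (ii) applies with $n$ of order $d(\log d)^{1/\gamma}$ if $\beta(l)=\exp(-l^\gamma)$. It applies with $n$ of order $d(d/\log d)^{1/\gamma}$ if $\beta(l)=l^{-\gamma}$ and $\gamma>1$. By (i) and Theorem \ref{thm:upper}, the first order is optimal and the second is optimal up to the logarithm.

In the construction, design points carry encrypted votes on the labels of earlier points. A large set of ordinary points contains enough correct votes to determine most of its labels. In the dependent sample, a few points also cast wrong votes, but only on points that were not observed. At a new point, the right and the wrong votes cannot be told apart.

\subsubsection{The class}

Put $m=\lceil n/d\rceil\le d$ and $\epsilon=\log(2n)/d\le1/50$. Note that $\epsilon n\le d$. Cut $[n]$ into at most $d$ consecutive blocks of length $m$, the last one possibly shorter.

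A \emph{slot} is a pair $(i,s)\in[n]\times\{0,1\}$, and $i$ is its time. Write $w\prec u$ if $w$ lies in an earlier block than $u$. Write $w\lhd u$ if they lie in the same block and $w$ has an earlier time. Let $\F$ be a prime field with more than $200(n+1)$ elements, and let $V$ be the space of maps from slots to $\F$.

A parameter $\omega$ consists of
\begin{itemize}
\item a label $y_u\in\{-1,1\}$ for each slot;
\item an edge indicator $h_{wu}\in\{0,1\}$ and a pad $p_{wu}\in\F$ for each pair $w\prec u$;
\item a vector $\theta_{wu}\in V$ for each pair $w\lhd u$;
\item a polynomial $\pi$ over $\F$ of degree less than $2d$.
\end{itemize}
Define $c_u\in V$ by $c_u(w)=p_{wu}+y_wh_{wu}$ if $w\prec u$, and $c_u(w)=0$ otherwise.

Under the \emph{prior}, all components of $\omega$ are independent and uniform, except that the $h_{wu}$ are Bernoulli with mean $\epsilon$. Call $\omega$ \emph{good} if every set of $8d$ slots contains a pair $w\prec u$ with $h_{wu}=1$. Such a set has at least $8d(8d-2m)/2\ge24d^2$ pairs lying in different blocks, so
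\begin{equation}\label{eq:good}
\P(\omega\text{ is not good})\le(2n)^{8d}e^{-24\epsilon d^2}=(2n)^{-16d}.
\end{equation}

A design point is a tuple
\[
x=\big(u,\ \xi,\ (Q_v)_{v\succ u},\ (\Theta_w)_{w\lhd u},\ (a_v,b_v)_{v\rhd u}\big),
\]
where $u=(i,s)$ is a slot, $\xi,Q_v\in\F$, $\Theta_w,a_v\in V$, and $b_v\in\mathrm{GL}(V)$. It is \emph{marked} for $\omega$ if $\xi-\pi(i)\in\{-1,1\}$, and its label is then this sign. It is \emph{ordinary} if it is not marked and, for all relevant $v$ and $w$,
\begin{equation}\label{eq:ordinary}
Q_v=p_{uv},\qquad \Theta_w=\theta_{wu},\qquad a_v=c_v-b_v\theta_{uv}.
\end{equation}
Its label is then $y_u$. Let $f_\omega$ equal the label on marked and ordinary points. Elsewhere let it equal a code $\kappa_\omega\in(0,1)$, with distinct codes for distinct parameters. Set $\cF_{d,n}=\{f_\omega:\omega\text{ good}\}$.

\subsubsection{Proof of part (i)}

We first show that if $\cF_{d,n}$ realizes all $2^s$ sign patterns on a set of $s$ points, then $s\le32d$. We may assume $s\ge2d$.

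The conditions $\xi-\pi(i)=1$ form $s$ affine equations in the $2d$ coefficients of $\pi$. The subset of equations satisfied by a given $\pi$ is determined by a maximal independent subsystem, so there are at most $(es/2d)^{2d}$ such subsets. The same holds for $-1$. Hence there are at most $(es/2d)^{4d}$ possibilities for the marked points and their labels.

Fix one possibility, and let $O$ be the set of remaining points, which must be ordinary. Call a slot $v$ of $O$ \emph{open} if $O$ also has a slot $u\lhd v$. At most two slots of $O$ in each block are not open. For an open $v$, \eqref{eq:ordinary} allows $c_v$ to be computed from $O$ without knowing $\omega$. For each slot $w\prec v$ of $O$, one then obtains $c_v(w)-p_{wv}=y_wh_{wv}$, which determines $y_w$ when it is nonzero. The open slots whose labels remain undetermined span no edge, so there are fewer than $8d$ of them. Thus $O$ has at most $2^{10d}$ labellings, and
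\[
2^s\le(es/2d)^{4d}\,2^{10d}.
\]
This fails for $s\ge32d$.

We use the one-inclusion theorem \cite{HLW94}, in its form for partial concepts \cite{AHHM21}. If a class of partially defined binary functions shatters no more than $D$ points, there is a predictor with the following property. On any $k+1$ examples labelled by a member of the class, presented in uniformly random order, it mispredicts the last label from the first $k$ examples with probability at most $D/(k+1)$.

Regard the codes as undefined values, so that $D\le32d$. Our estimator returns $f_\omega$ if a response equals $\kappa_\omega$, and uses this predictor otherwise. Condition on the multiset formed by the $k$ observations and the test observation. If it contains no coded response, the error probability is at most $32d/(k+1)$. If it contains one, an error requires that one to come last. If it contains more, there is no error. \qed

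\subsubsection{Proof of part (ii)}

\emph{The sample.} Fix $\omega$. At each time $i$, draw independently
\begin{itemize}
\item one of the two slots of time $i$, uniformly, denoted $u_i$ and called \emph{seen};
\item a Bernoulli variable $T_i$ with mean $\epsilon$;
\item a uniform $\zeta_i\in\F\setminus\{-1,1\}$, and a uniform $b_{iv}\in\mathrm{GL}(V)$ for each slot $v$ of later time in the same block.
\end{itemize}
Define $\Delta_i\in V$ by $\Delta_i(w)=y_w$ if $w\prec u_i$ and $w$ is unseen, and $\Delta_i(w)=0$ otherwise.

If $T_i=0$, let $X_i$ be the ordinary point with slot $u_i$, with $\xi=\pi(i)+\zeta_i$, and with matrices $b_{iv}$. If $T_i=1$, make two changes to this point. Set $\xi=\pi(i)+y_{u_i}$, and, for each $j<i$ in the same block, set
\[
\Theta_{u_j}=\theta_{u_ju_i}-b_{ju_i}^{-1}\Delta_i.
\]
The point is then marked. In both cases $f_\omega(X_i)=y_{u_i}$.

\emph{The coefficients.} Given the past, the law of $X_i$ has the form $(1-\epsilon)\nu_i+\epsilon\nu_i'$, where $\nu_i$ is deterministic. So $\beta_Z(l)\le\epsilon$ for all $l$. If $i$ is not in the first block, then $\Delta_i\ne0$. Given the earlier blocks and all the slots, the vectors $b_{ju_i}^{-1}\Delta_i$ are then independent and uniform on $V\setminus\{0\}$. Hence $X_i$ is independent of the earlier blocks, and
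\[
\beta_Z(l)\le\epsilon\1_{\{l<m\}}\le\beta(l).
\]

\emph{The test point.} Draw $\omega$ from the prior and $I$ uniformly from $[n]$. Given $\omega$ and $I$, let $X'$ be an independent copy of $X_I$. With probability $(1-\epsilon)/2$, it is ordinary and its slot $w^*$ is unseen. Condition on this event, on $I$, on the seen slots, and on all the matrices, including those of $X'$. This does not affect the joint law of $\omega$ and $(T_i)$. We show that the sample and $X'$ are together almost independent of $y_{w^*}$.

First consider the $n+1$ coordinates $\xi$. By Chebyshev's inequality, $\P(\sum_iT_i>2d)\le1/d$. Any $2d$ values of $\pi$ at distinct times are independent and uniform, and each $\zeta_i$ is within $2/|\F|$ of uniform. At a cost of $1/d+1/100$ in total variation, we may therefore replace the $\xi$'s by uniform variables independent of everything else.

Call a time or a slot \emph{late} if its block comes after that of $I$, and \emph{early} otherwise. Let $\cG$ be generated by
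\begin{itemize}
\item all $y_w$ and $h_{wv}$ with $w\ne w^*$;
\item all $T_i$ with $i$ early, and all $\theta_{wv}$ with $v$ early;
\item all $p_{wv}$ such that $v$ is early, or $w$ is seen, or $w=w^*$.
\end{itemize}
Apart from the $\xi$'s, the early observations and $X'$ are $\cG$-measurable. Indeed, for early $v$ and $i$, the vectors $c_v$ and $\Delta_i$ involve only labels and edges issuing from blocks before that of $I$. All responses and all entries $Q_v$ are also $\cG$-measurable. There remain the entries $\Theta_w$ and $a_v$ of the late observations.

For a late pair $w\lhd v$, the vector $\theta_{wv}$ enters at most two observed entries: $\Theta_w$ in the point with slot $v$, and $a_v$ in the point with slot $w$. If only one of the two slots is seen, the corresponding entry is independent uniform noise. If both are seen, say $w=u_j$ and $v=u_i$, then $\Theta_w$ is independent uniform noise and
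\[
a_v=\tilde c_i-b_{jv}\Theta_w,\qquad\text{where }\tilde c_i=c_{u_i}-T_i\Delta_i.
\]
It therefore suffices to examine the coordinates $w\prec u_i$ of the vectors $\tilde c_i$, for late $i$. If $w$ is seen, then $\tilde c_i(w)$ is $\cG$-measurable. If $w\ne w^*$ is unseen, the pad $p_{wu_i}$ occurs nowhere else and makes $\tilde c_i(w)$ independent uniform noise. Finally,
\[
\tilde c_i(w^*)=p_{w^*u_i}+y_{w^*}\,(h_{w^*u_i}-T_i).
\]
For late $i$, the differences $h_{w^*u_i}-T_i$ are independent and symmetric, and they are independent of $\cG$ and $y_{w^*}$. After the replacement of the $\xi$'s, the sample and $X'$ are thus jointly independent of the uniform sign $y_{w^*}$.

Every real number is at distance at least $1$ from one of the two signs. The prior average of $\E\,\bar\mu(|\hat\Phi-f_\omega|\ge1)$ is consequently at least
\[
\frac{1-\epsilon}2\Big(\frac12-\frac1d-\frac1{100}\Big)>0.23.
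\]
By \eqref{eq:good}, it is at least $1/5$ for some good $\omega$. \qed

\subsection{Weak rates for $\beta$-mixing schemes}

\begin{cor}[One class with two minimax rates]\label{cor:rates}
For every $a\in(0,1/4)$ there is a countable class $\cF$ of functions with values in $[-1,1]$ such that the following holds for all $\gamma>1$. Let $\beta(l)=l^{-\gamma}$. The minimax value of $\E\int|\hat\Phi-\Phi|^2d\bar\mu$, for noiseless samples of size $n$ and $\Phi\in\cF$, is
\begin{enumerate}[(i)]
\item $O(n^{-a})$ over samples with $\beta_Z^{\cl}\le\beta$;
\item $O(n^{-a})$ over samples with $\beta_Z\le\beta$ and identical marginals;
\item between $c\,n^{-a\gamma/(\gamma+1)}(\log n)^{-a}$ and $C\,n^{-a\gamma/(\gamma+1)}$, for large $n$, over all samples with $\beta_Z\le\beta$.
\end{enumerate}
The constants depend only on $a$ and $\gamma$.
\end{cor}

\begin{proof}
Take the union of the classes $d^{-a/2}\cF_{d,n'}$ over all pairs $(d,n')$ allowed in Theorem \ref{thm:reg}. The design space is the disjoint union of their domains, and each function is extended by its scaled code. Choose the scaled codes distinct from each other and from all the numbers $d^{-a/2}$. One observation then identifies the component $(d,n')$ of $\Phi$, by its response if that is a code and by its design point otherwise. The proof of Theorem \ref{thm:reg}(i) is unaffected by the extension. Within a component, the squared error is at most $4d^{-a}$ times the zero-one error, and $R_k\le32d/k$ for the zero-one loss.

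For (i) and (ii), put $x=d/n$. If $x$ exceeds a small constant, the bound $4d^{-a}$ suffices. Otherwise take $k=\lceil dx^{-a}\rceil$, $m=\lceil x^{-a}\rceil$ and $N=\lfloor n/(2m)\rfloor$. Then $d/k$ and $\beta(m)$ are at most $x^a$, and $k/N=O(x^{1-2a})$. Since $a<1/4$, Propositions \ref{prop:median} and \ref{prop:equal} both give zero-one error $O(x^a)$. The squared error is $O(n^{-a})$.

For (iii), put $n_*=n^{\gamma/(\gamma+1)}$. If $d\ge n_*$, the bound $4d^{-a}$ again suffices. Otherwise apply Theorem \ref{thm:upper} with $k=\lceil\sqrt{dn_*}\rceil$. As $\Lambda=O((k/n_*)^{1+1/\gamma})$, the zero-one error is $O(\sqrt{d/n_*})$, and the squared error is $O(n_*^{-a})$. For the lower bound, take $d=\lceil2n_*\log(2n)\rceil$. For large $n$, all hypotheses of Theorem \ref{thm:reg}(ii) hold for the component $(d,n)$. The minimax squared error is therefore at least $d^{-a}/5$.
\end{proof}

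\begin{remark}[Relation to VC classes]
The class in Corollary \ref{cor:rates} is constructed to show the separation, and it lies outside the finite VC dimension setting of \cite{BG21}. For the lifting of deviation inequalities carried out there, the past-to-present coefficient serves as well as the classical one. For the lifting of algorithms, the two coefficients lead to different powers of $n$.
\end{remark}

\end{document}
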